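# The Privacy Price of Fast Rates: How Much Federated Methods Must Reveal About Local Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

The FedNL method of Safaryan et al. (2021) owes its fast rate to learning the local Hessians at the optimum, and it is also meant to enhance privacy. We ask how much *any* federated method has to reveal about these Hessians in order to converge at a given speed. We measure leakage by the Fisher information of the server's view, along perturbations that change neither the solution nor any local gradient at the solution.

For the perturbation caused by one training example, reducing the squared error by a factor $\varepsilon$ in $K$ rounds costs essentially $K(\varepsilon^{-1/K}-1)$ units of leakage. We prove the lower bound for arbitrary protocols and match it within a factor $n/(n-1)$, where $n$ is the number of devices. In particular, the superlinear rate of FedNL forces leakage to grow at the same exponential rate at which FedNL learns the Hessians.

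When the number of rounds is free, the minimum is exactly $(1-1/n)\log(1/\varepsilon)$, and we determine all the ways in which it can be divided among the devices. A noisy Newton-type method, FedNL-ML, attains these rates on smooth strongly convex problems with $\mathcal O(d)$ communication per round.

## 1 Introduction

We study the federated problem

$$
\min_{x\in\mathbb R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},\tag{1}
$$

in which each of $n\ge2$ devices holds a strongly convex loss $f_i$ and communicates with a server. We write $x^*$ for the solution and $H_*:=\nabla^2f(x^*)$. Losses that differ by a constant are identified, and logarithms are natural.

### 1.1 Fast rates through Hessian learning

Islamov et al. (2021) showed that a server can learn the matrices $\nabla^2f_i(x^*)$ from compressed messages and thereby converge superlinearly. Their devices transmit training points. Safaryan et al. (2021) removed this requirement with FedNL, and listed both *fast rates* and *privacy enhancement* among the goals of a federated Newton method.

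### 1.2 Hessians as private information

The matrices that FedNL learns are themselves sensitive. In least squares, they are the second moments of the local features.

They also appear unnecessary. Suppose a device adds a least-squares example whose label equals the prediction of $x^*$. Its Hessian changes, but $x^*$ and all gradients $\nabla f_j(x^*)$ stay the same. A trusted party that announced the solution and these gradients would reveal nothing about the new example.

### 1.3 Two desiderata in tension

Without a trusted party, the device must answer questions before it knows $x^*$. This leads to our question.

> *How much must the server learn about the local Hessians in order to reach a given accuracy in a given number of rounds, and which method reveals the least?*

We answer it with sharp constants.

## 2 Contributions

### 2.1 The FedNL framework of Safaryan et al. (2021)

FedNL maintains estimates $H_i^{k+1}=H_i^k+\alpha\,\mathcal C(\nabla^2f_i(x^k)-H_i^k)$, where $\mathcal C$ is a compressor, and uses their average in a Newton step. Locally, the squared Hessian errors are $\mathcal O(\theta^k)$ for some $\theta<1$, and round $k$ multiplies the squared distance to $x^*$ by $\mathcal O(\theta^k)$.

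We borrow three objects from that work:

- the idealized method Newton Star of Islamov et al., which knows $H_*$;
- Newton Zero, which freezes an initial Hessian;
- the Hessian-corrected gradients of the variant FedNL-PP.

### 2.2 What is left open

The privacy claim for FedNL is only that raw data are not sent. Elgabli et al. (2022) raised the concern about Hessians and proposed a method that does not transmit them, but their privacy notion is non-unique invertibility of a message. The impossibility result of Nozari et al. (2018) compares problems with *different* solutions. None of these works quantifies what must be revealed about information on which the solution does not depend.

### 2.3 Our results

Table 1 summarizes the results for a perturbation by one training example with feature vector $a$.

**Table 1.** Leakage summed over devices, in units of $(a^\top H_*^{-1}a)^2$.

| Requirement | Every protocol | FedNL-ML | Results |
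|---|---|---|---|
| Accuracy $\varepsilon$ in $K$ rounds | $\ge(1-\frac1n)^2K(\varepsilon^{-1/K}-1)$ | $(1-\frac1n)K(\varepsilon^{-1/K}-1)$ | 3.3, 4.1 |
| Accuracy $\varepsilon$, any $K$ | $\ge(1-\frac1n)\log\frac1\varepsilon$ | $\to(1-\frac1n)\log\frac1\varepsilon$ | 3.3, 4.1, 4.3 |
| Accuracy $\theta^{K^2/2}$ for all $K$ | $\ge\theta^{-K+o(K)}$ infinitely often | $\mathcal O(\theta^{-K})$ | 3.4, 4.1 |

We also show that normalized leakage rates $\phi_1,\dots,\phi_n$ of the individual devices are achievable if and only if $\sum_i(1+\phi_i)^{-1}\le1$. Finally, for a fixed generic positive definite perturbation, the optimal rate is governed by its spectral norm, although the leakage of FedNL-ML is governed by its Frobenius norm.

## 3 The Leakage of an Arbitrary Protocol

### 3.1 Protocols

In each round $k=0,\dots,K-1$, all devices send a message simultaneously. The message of device $i$ takes values in a standard Borel space. It is drawn from a Markov kernel that may depend on $f_i$, on all messages of earlier rounds, and on the server's random seed. Given these, the devices draw independently. Devices with private memory and independent private seeds fit this description after conditioning on the past messages.

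The *transcript* consists of the server's seed and all messages, and the output $\hat x$ is a function of it. We assume nothing about message size, local computation, the form of the noise, or smoothness of the kernels.

### 3.2 Measuring leakage

Fix a symmetric matrix $U\ne0$ and consider the perturbed loss

$$
f_i^\eta(x):=f_i(x)+\frac\eta2(x-x^*)^\top U(x-x^*).\tag{2}
$$

Replacing $f_i$ by $f_i^\eta$, for small $\eta>0$, preserves $x^*$ and every $\nabla f_j(x^*)$. Let $P$ be the law of the transcript on the original problem, and let $P_i^\eta$ be its law after this replacement.

**Definition 3.1 (Leakage).** The leakage of device $i$ and the total leakage are

$$
F_i(U):=\liminf_{\eta\downarrow0}\frac2{\eta^2}\,\mathbb E\,\mathrm{KL}(P\,\|\,P_i^\eta),\qquad F(U):=\sum_{i=1}^nF_i(U).
$$

The expectation is over the problem, if it is random.

For smooth protocols, $F_i$ is the Fisher information of the transcript about $\eta$. Any privacy guarantee that scales with the size of the perturbation bounds it. For example, $\rho\eta^2$-zero-concentrated differential privacy (Bun and Steinke, 2016) for the pairs (2) implies $F_i\le2\rho$. All our upper bounds hold with $\limsup$ in place of $\liminf$.

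Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H_*^{-1}U$, and put

$$
\overline\nu(U):=\sum_{l=1}^d\lambda_l^2,\qquad \underline\nu(U):=\max_l\ \mathrm{multiplicity}(\lambda_l)\cdot\lambda_l^2 .
$$

We call $U$ *flat* if its nonzero eigenvalues $\lambda_l$ coincide. In that case $\overline\nu=\underline\nu$. One training example gives the flat matrix $U=aa^\top$, with common value $(a^\top H_*^{-1}a)^2$. The matrix $U=H_*$ is also flat, with common value $d$.

### 3.3 Test problems

Fix any positive definite $A_1,\dots,A_n$, so that $H_*=\frac1n\sum_iA_i$, and let

$$
f_i(x)=\tfrac12x^\top A_ix-b_i^\top x,\qquad b_1,\dots,b_n\ \text{independent},\quad b_i\sim\mathcal N(0,nH_*).\tag{3}
$$

Then $x^*\sim\mathcal N(0,H_*^{-1})$. The scale of the $b_i$ is only a normalization.

**Definition 3.2 (Accuracy).** A protocol is *$\varepsilon$-accurate* if, on the problems (3),

$$
\mathbb E\big[(\hat x-x^*)(\hat x-x^*)^\top\big]\preceq\varepsilon H_*^{-1}.
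$$

This implies $\mathbb E[f(\hat x)-f(x^*)]\le\varepsilon\,\mathbb E[f(0)-f(x^*)]$, which in turn implies $d\varepsilon$-accuracy.

### 3.4 Lower bound theory

**Theorem 3.3.** *Let $0<\varepsilon<1$. Every $\varepsilon$-accurate protocol with $K$ rounds satisfies, for every $U$,*

$$
F(U)\ \ge\ \underline\nu(U)\Big(1-\frac1n\Big)^2K\big(\varepsilon^{-1/K}-1\big),\tag{4}
$$

$$
F(U)\ \ge\ \underline\nu(U)\Big(1-\frac1n\Big)\log\frac1\varepsilon.\tag{5}
$$

The protocol may be designed with full knowledge of $A_1,\dots,A_n$ and $U$, and it need not solve the perturbed problems.

**Corollary 3.4.** *Suppose a protocol runs forever and, for every $K$, is $C^K\theta^{K^2/2}$-accurate after $K$ rounds, where $\theta\in(0,1)$. Then the leakage $F(U;K)$ of its first $K$ rounds satisfies $\limsup_KF(U;K)^{1/K}\ge1/\theta$.*

We call $\phi\in[0,\infty)^n$ *achievable for $U$* if there are $\varepsilon$-accurate protocols with

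$$
\limsup_{\varepsilon\to0}\frac{n^2F_i(U)}{\underline\nu(U)\log(1/\varepsilon)}\le\phi_i\qquad\text{for all }i.
$$

**Theorem 3.5.** *Every achievable $\phi$ satisfies*

$$
\sum_{i=1}^n\frac1{1+\phi_i}\le1.\tag{6}
$$

*If $U$ is flat, every $\phi$ satisfying (6) is achievable.*

These results have three consequences.

- **Speed is expensive.** For $\varepsilon=10^{-12}$, the factor $K(\varepsilon^{-1/K}-1)$ is about $4000$ for $K=4$ and $40$ for $K=40$. It tends to about $27.6$ as $K\to\infty$.
- **The rate of Hessian learning in FedNL is forced.** FedNL determines the Hessians with inverse squared error of order at least $\theta^{-k}$. By Corollary 3.4, any method with the same superlinear rate leaks at this exponential rate, even if it never forms a Hessian.
- **A device can shift its leakage onto the others but cannot remove it.** For two devices, (6) reads $\phi_1\phi_2\ge1$.

## 4 FedNL with Minimum Leakage

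### 4.1 The method

In FedNL-ML, devices send noisy Hessian-corrected gradients, and the server averages them over time. Two features are needed for the optimal constant. The noise has covariance proportional to the global Hessian estimate. In addition, before computing a gradient, each device removes its own contribution to the server's error.

**Algorithm 1: FedNL-ML**

*Parameters:* a point $x^0$; matrices $H_i\succ0$ with average $H$; stepsizes $\gamma_k\in(0,1)$; shares $p_i>0$ with $\sum_ip_i=1$; a radius $R\in(0,\infty]$.

*Notation:* $v_k:=\prod_{l<k}(1-\gamma_l)$ and $m_i(w):=H_i(w-x^0)-\nabla f_i(w)$. The map $\pi$ is the projection, in the norm $\|\cdot\|_H$, onto $\{x:\|x-x^0\|_H\le R\}$.

*Initialization:* private vectors $g_i^0=m_i(x^0)$ and public vectors $\hat g_i^0=0$.

*Round $k$:*

1. Device $i$ computes $w_i^k=\pi\big(x^k-\frac1nH^{-1}(\hat g_i^k-g_i^k)\big)$.
2. It sends $u_i^k=m_i(w_i^k)+\xi_i^k$, with fresh noise $\xi_i^k\sim\mathcal N\big(0,\,n^2p_iv_{k+1}H/\gamma_k\big)$.
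3. It updates $g_i^{k+1}=(1-\gamma_k)g_i^k+\gamma_km_i(w_i^k)$.
4. The device and the server update $\hat g_i^{k+1}=(1-\gamma_k)\hat g_i^k+\gamma_ku_i^k$.
5. The server broadcasts $x^{k+1}=x^0+H^{-1}\frac1n\sum_i\hat g_i^{k+1}$.

### 4.2 Known Hessians

We first analyze the counterpart of Newton Star. The matrices $H_i$ are fixed parameters and do not change under the perturbation (2).

**Theorem 4.1.** *On the problems (3), run Algorithm 1 with $H_i=A_i$, $x^0=0$ and $R=\infty$. Then the output $x^K$ is $v_K$-accurate, and for every $U$,*

$$
F_i(U)=\frac{\overline\nu(U)}{n^2p_i}\sum_{k<K}\frac{\gamma_k}{1-\gamma_k}\Big[1-p_i+\Big(p_i-\frac1n\Big)v_k\Big].\tag{7}
$$

*In particular, $p_i=1/n$ and $1-\gamma_k=\varepsilon^{1/K}$ give $F(U)=\overline\nu(U)(1-\frac1n)K(\varepsilon^{-1/K}-1)$.*

Thus one protocol is within a factor $n/(n-1)$ of optimal for all flat $U$ at once. Letting $K\to\infty$ shows that (5) is the exact infimum for flat $U$, for every $n$, $d$ and $\varepsilon$. The choice $1-\gamma_k=\theta^{k+1}$ shows that Corollary 3.4 is sharp.

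Second-order information helps privacy here. Noisy gradient descent with the standard stepsize and isotropic noise can leak more by a factor of the order of the condition number (Appendix C.3).

### 4.3 Learned Hessians

The Hessians need not be known in advance. Learning them to a fixed precision costs only $o(\log\frac1\varepsilon)$ leakage.

**Assumption 4.2.** Each $f_i$ satisfies $\mu I\preceq\nabla^2f_i\preceq LI$, has an $L_*$-Lipschitz Hessian, and satisfies $\|\nabla f_i(0)\|\le G$.

**Theorem 4.3.** *Fix $n$, $d$, the constants of Assumption 4.2, shares $p_i$, and $\zeta>0$. For all sufficiently small $\varepsilon$, there is a protocol with $\mathcal O(\log\frac1\varepsilon)$ rounds and $\mathcal O(d)$ numbers per device per round with the following property. On every problem satisfying Assumption 4.2, and for every $U$,*

$$
\mathbb E\|\hat x-x^*\|^2\le\varepsilon,\qquad F_i(U)\le(1+\zeta)\,\frac{1-p_i}{n^2p_i}\,\overline\nu(U)\log\frac1\varepsilon .
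$$

The protocol is a noisy warm start followed by Algorithm 1 with frozen Hessian estimates. Its guarantee is uniform over the class. Condition (6) is also necessary for compactly supported distributions of quadratics (Appendix B.4), so the constant cannot be improved on this class.

## 5 Extension: Protecting a Single Direction

For non-flat $U$, Theorems 3.3 and 4.1 leave a gap between $\underline\nu$ and $\overline\nu$. The problem splits into independent coordinates when the matrices are diagonal, so one might expect the leakages to add up to $\overline\nu$. They need not.

**Theorem 5.1.** *Suppose that $H_*^{-1}U$ has eigenvalues $\lambda_1>\dots>\lambda_d>0$. Then every $\phi$ satisfying (6) is achievable for $U$. In particular, the least total leakage at accuracy $\varepsilon$ is*

$$
(1+o(1))\Big(1-\frac1n\Big)\lambda_1^2\log\frac1\varepsilon.
$$

The optimal rate is therefore discontinuous in $U$. It is $d(1-\frac1n)$ at $U=H_*$, and close to $1-\frac1n$ at generic nearby matrices. The protocol correlates the noise across coordinates and lets them converge at different speeds.

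# Appendix

## A Comparison with Related Work

**Private distributed optimization.** Geometrically decaying noise appears in Huang et al. (2015). Wang and Nedić (2024) combine exact convergence with a finite privacy budget for suitably restricted pairs of losses. See Chen and Wang (2024) for a survey and Maithripala et al. (2026) for recent work. These are guarantees for particular algorithms.

Nozari et al. (2018, Proposition IV.2) rule out pure differential privacy for stable dynamics with vanishing Laplace or Gaussian noise, by comparing two problems with different solutions. Our lower bounds cover arbitrary protocols, finite accuracy, and problems with the same solution and the same optimal gradients. We know of no published tradeoff between rounds, accuracy and leakage in this setting.

Secure aggregation (Bonawitz et al., 2017) and the protocol of Gade et al. (2020) rely on randomness shared between devices and hidden from the adversary. They lie outside our model.

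**Fisher information.** Farokhi and Sandberg (2019) and Hannun et al. (2021) use Fisher information as a privacy measure. Barnes et al. (2020) bound it under local differential privacy.

**Related phenomena.** Dennis and Moré (1974) show that a superlinear quasi-Newton method must approximate the Hessian along its steps. Corollary 3.4 is an analogue for arbitrary protocols. Saari and Simon (1978) show that convergent smooth price mechanisms need Jacobian information. In the adaptive stochastic approximation of Lai and Robbins (1979), information about the slope grows logarithmically, as it does in Theorem 4.1. The variance recursion of Algorithm 1 parallels that of Schalkwijk and Kailath (1966), with leakage in the role of transmit power.

**Tools.** Conditional independence of inputs given a transcript is standard in communication complexity (e.g., Kushilevitz, 1992). The variational formula for Fisher information is due to Huber (1981). Lemma B.1 is a one-sided version of the classical second-order expansion of mutual information (see Rioul, 2011), proved here without assumptions on the kernels.

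## B Proofs of Results from Section 3

### B.1 Auxiliary lemma

A law $\alpha$ on $\mathbb R^r$ has a *score* $\rho\in L^2(\alpha;\mathbb R^r)$ if $\int\nabla\varphi\,d\alpha=-\int\varphi\rho\,d\alpha$ for all $\varphi\in C_c^\infty$. Its Fisher information is $J=\int\rho\rho^\top d\alpha$. We use three standard facts.

**(F1)** A law with a score has a density $\alpha\in W^{1,1}$ with gradient $\rho\alpha$. Hence $\alpha(\cdot-h)=(1-\langle h,\rho\rangle)\alpha+o(\|h\|)$ in $L^1$.

**(F2)** For any law $\alpha$ and any $\Sigma\succ0$, the supremum

$$
\sup_{\psi\in C_c^\infty(\mathbb R^r;\mathbb R^r)}\int\big(2\operatorname{div}(\Sigma\psi)-\psi^\top\Sigma\psi\big)\,d\alpha
$$

is finite if and only if $\alpha$ has a score, and then it equals $\operatorname{tr}(\Sigma J)$. This follows from the Riesz representation theorem. A fixed countable set of fields $\psi$, containing $0$, suffices for all $\alpha$.

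**(F3)** If $\alpha$ has a score and a finite covariance $\Sigma$, then $J\succ0$ and $\Sigma\succeq J^{-1}$ (Cramér–Rao).

The lemma says that a message which sharpens the posterior of $s$ must be sensitive to a small random shift of $s$.

**Lemma B.1.** *Let $s,t\in\mathbb R^r$ be independent. Suppose that $s$ has Fisher information $J$ and that $t$ has finite covariance $\Sigma\succ0$. Given $(s,t)$, draw $u\sim Q(\cdot\mid s)$. Let $Q_\eta$ be arbitrary Markov kernels, and suppose that along some sequence $\eta\downarrow0$,*

$$
\ell:=\liminf\frac2{\eta^2}\,\mathbb E\,\mathrm{KL}\big(Q(\cdot\mid s)\,\|\,Q_\eta(\cdot\mid s+\eta t)\big)<\infty.
$$

*Then the law of $s$ given $u$ almost surely has a finite Fisher information $J_u$. Moreover, $\Delta:=\mathbb EJ_u-J$ satisfies $\Delta\succeq0$ and $\operatorname{tr}(\Sigma\Delta)\le\ell$.*

*Proof.* Suppose first that $t$ is bounded. By absorbing a shift into $Q_\eta$, we may assume $\mathbb Et=0$.

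Let $\psi(\cdot,u)$ be chosen, measurably in $u$, from a finite list of $C_c^\infty$ fields. Put $\bar\psi_\eta(y)=\int\psi(y,u)\,Q_\eta(du\mid y)$. These functions are bounded uniformly in $\eta$.

Set $y=s+\eta t$. For small $\eta$, the function

$$
u\mapsto\frac{1+\eta\langle t,\psi(y,u)\rangle}{1+\eta\langle t,\bar\psi_\eta(y)\rangle}
$$

is positive and has mean one under $Q_\eta(\cdot\mid y)$. The Donsker–Varadhan inequality therefore gives

$$
\mathbb E\,\mathrm{KL}\ \ge\ \mathbb E\log\big(1+\eta\langle t,\psi(y,u)\rangle\big)-\mathbb E\log\big(1+\eta\langle t,\bar\psi_\eta(y)\rangle\big).
$$

Since $t$ is centered and independent of $(s,u)$, Taylor's formula shows that the first term is

$$
\frac{\eta^2}2\,\mathbb E\big[\big(2\operatorname{div}(\Sigma\psi)-\psi^\top\Sigma\psi\big)(s,u)\big]+\mathcal O(\eta^3).
$$

Let $\alpha$ and $\rho$ be the density and score of $s$. Given $t$, the vector $y$ has density $\alpha(\cdot-\eta t)$. By (F1), the second expectation is

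$$
\frac{\eta^2}2\int\big(-2\bar\psi_\eta^\top\Sigma\rho-\bar\psi_\eta^\top\Sigma\bar\psi_\eta\big)\,d\alpha+o(\eta^2)\ \le\ \frac{\eta^2}2\operatorname{tr}(\Sigma J)+o(\eta^2),
$$

where we completed the square. Thus

$$
\ell\ \ge\ \mathbb E\big[\big(2\operatorname{div}(\Sigma\psi)-\psi^\top\Sigma\psi\big)(s,u)\big]-\operatorname{tr}(\Sigma J).\tag{8}
$$

For unbounded $t$, discard the nonnegative contribution of $\{\|t\|>T\}$ to the expected divergence. Apply (8) to the law of $t$ given $\|t\|\le T$, and let $T\to\infty$. The right side is linear in $\Sigma$, so (8) holds in general.

Now let $\psi(\cdot,u)$ be the best of the first $N$ fields in (F2) for the law of $s$ given $u$, and let $N\to\infty$. By monotone convergence, the posterior has a score $\rho_u$ almost surely, and $\mathbb E\operatorname{tr}(\Sigma J_u)\le\ell+\operatorname{tr}(\Sigma J)$.

Finally, for every test function $\varphi$,

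$$
\mathbb E[\varphi(s)\rho_u(s)]=-\mathbb E\nabla\varphi(s)=\mathbb E[\varphi(s)\rho(s)].
$$

Hence $\rho(s)=\mathbb E[\rho_u(s)\mid s]$, and Jensen's inequality gives $\Delta\succeq0$. ∎

### B.2 Leakage controls the growth of the posteriors

We may assume that all $F_i(U)$ are finite. Change coordinates so that $H_*=I$ and $U$ is diagonal. Order the coordinates so that the first $r$ diagonal entries equal $\lambda$, where $r\lambda^2=\underline\nu(U)$.

Let $s_i\sim\mathcal N(0,nI_r)$ consist of the first $r$ coordinates of $b_i$. Let $\mathcal F_k$ be generated by the server's seed, the remaining coordinates of all the $b_i$, and the messages of rounds $0,\dots,k-1$. Write $u_i^k$ for the message of device $i$ in round $k$.

By induction on $k$, the pairs $(s_i,u_i^k)$, $i=1,\dots,n$, are independent given $\mathcal F_k$. In particular, the law of $s_i$ given $\mathcal F_{k+1}$ depends only on $\mathcal F_k$ and $u_i^k$.

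Let $\Sigma_i^k$ and $J_i^k$ be the covariance and Fisher information of $s_i$ given $\mathcal F_k$. Then $J_i^0=I/n$. Put

$$
\Delta_i^k:=\mathbb E[J_i^{k+1}\mid\mathcal F_k]-J_i^k.
$$

The perturbation (2) replaces $(A_i,b_i)$ by $(A_i+\eta U,\ b_i+\eta Ux^*)$, where $x^*=\frac1n\sum_jb_j$. The last $d-r$ coordinates of the new linear term are $\mathcal F_0$-measurable. Its first $r$ coordinates are

$$
\Big(1+\frac{\eta\lambda}n\Big)(s_i+\eta't_i),\qquad t_i:=\frac\lambda n\sum_{j\ne i}s_j,\qquad\eta':=\frac\eta{1+\eta\lambda/n}.
$$

Given $\mathcal F_k$, the perturbed kernel of device $i$ therefore depends on $(s_i,t_i)$ only through $s_i+\eta't_i$. Note that $\eta'/\eta\to1$.

By the chain rule, $\mathrm{KL}(P\|P_i^\eta)$ is the sum over rounds of the expected divergences between the two kernels of device $i$. Choose a sequence $\eta\downarrow0$ that attains the limit inferior defining $F_i$. Apply Fatou's lemma, and then Lemma B.1 conditionally on $\mathcal F_k$. By (F3),

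$$
\operatorname{Cov}(t_i\mid\mathcal F_k)=\frac{\lambda^2}{n^2}\sum_{j\ne i}\Sigma_j^k\succeq\frac{\lambda^2}{n^2}\sum_{j\ne i}(J_j^k)^{-1}\succ0.
$$

Induction on $k$ shows that all $J_i^k$ are finite almost surely, that $\Delta_i^k\succeq0$, and that

$$
F_i(U)\ \ge\ \frac{\lambda^2}{n^2}\sum_{k<K}\sum_{j\ne i}\mathbb E\operatorname{tr}\big((J_j^k)^{-1}\Delta_i^k\big).\tag{9}
$$

Accuracy provides a terminal condition. The covariance of the first $r$ coordinates of $x^*$ given $\mathcal F_K$ is $V:=n^{-2}\sum_j\Sigma_j^K$. Since $\hat x$ is $\mathcal F_K$-measurable, $\mathbb EV\preceq\varepsilon I$. By concavity,

$$
-\mathbb E\log\det V\ \ge\ r\log\frac1\varepsilon.\tag{10}
$$

### B.3 Proof of (4) and Corollary 3.4

Let $S^k=\sum_iJ_i^k$ and $\Delta^k=\sum_i\Delta_i^k$, so that $S^0=I$. Operator convexity of the inverse gives

$$
\sum_{j\ne i}(J_j^k)^{-1}\succeq(n-1)^2\Big(\sum_{j\ne i}J_j^k\Big)^{-1}\succeq(n-1)^2(S^k)^{-1}.
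$$

Put $c_k:=\frac1r\,\mathbb E\operatorname{tr}\big((S^k)^{-1}\Delta^k\big)$. Summing (9) over $i$ yields

$$
F(U)\ \ge\ \underline\nu(U)\Big(1-\frac1n\Big)^2\sum_{k<K}c_k.\tag{11}
$$

All log-determinants below are integrable. Indeed, $-\operatorname{tr}\Sigma_j^k\le\log\det J_j^k\le\log\det S^k$, and each increment of $\log\det S^k$ is at most $\operatorname{tr}((S^k)^{-1}S^{k+1})$, which has finite mean by (11).

Concavity of $\log\det$ and the arithmetic–geometric mean inequality give

$$
\mathbb E\log\det S^{k+1}-\mathbb E\log\det S^k\le\mathbb E\log\det\big(I+(S^k)^{-1}\Delta^k\big)\le r\log(1+c_k).
$$

Moreover, $S^K\succeq\sum_j(\Sigma_j^K)^{-1}\succeq V^{-1}$. Together with (10), this gives

$$
\log\frac1\varepsilon\ \le\ \sum_{k<K}\log(1+c_k).\tag{12}
$$

By Jensen's inequality, $\sum_{k<K}c_k\ge K(\varepsilon^{-1/K}-1)$. Now (11) gives (4).

For the corollary, note that $c_k$ depends only on the first $k+1$ rounds. If the conclusion failed, (11) would give $1+c_k\le C'\beta^k$ for some $C'$ and some $\beta\in(1,1/\theta)$. Then (12) would imply

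$$
\frac{K^2}2\log\frac1\theta\le\frac{K^2}2\log\beta+\mathcal O(K),
$$

which is false for large $K$. ∎

### B.4 Proof of (5) and necessity in Theorem 3.5

The potential $\log\det S^k$ loses a factor $1-1/n$. To recover it, we use a potential for each pair of devices. Define

$$
\chi(z):=\begin{cases}z,&0<z\le1,\\ 2\log z+1/z,&z\ge1.\end{cases}
$$

For $z\ge1$ we have $\chi'(z)=1-(1-1/z)^2$. Hence $\chi$ is $C^1$ and concave, with $\chi'\le1$. It also satisfies

$$
\chi(z)=2\log z+\chi(1/z),\qquad 1+\log z\le\chi(z)\le1+2\log(1+z).
$$

For positive definite $r\times r$ matrices, put

$$
\Psi(X,Y):=2\log\det Y+\operatorname{tr}\chi\big(Y^{-1/2}XY^{-1/2}\big).
$$

The identity for $\chi$ shows that $\Psi(X,Y)=\Psi(Y,X)$. The trace of a concave function of a symmetric matrix is concave, so $\Psi$ is concave in each argument separately. The bounds on $\chi$ give

$$
\log\det X+\log\det Y+r\ \le\ \Psi(X,Y)\ \le\ 2\log\det(X+Y)+r,\tag{13}
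$$

with equality on the left when $X=Y$. For $D,E\succeq0$, increase one argument at a time and use $\chi'\le1$ and $(X+D)^{-1}\preceq X^{-1}$ to obtain

$$
\Psi(X+D,Y+E)-\Psi(X,Y)\le\operatorname{tr}(Y^{-1}D)+\operatorname{tr}(X^{-1}E).\tag{14}
$$

Fix weights $\omega_i>0$ and let $\Psi_{ij}^k=\Psi(\omega_iJ_i^k,\omega_jJ_j^k)$. These variables are integrable by (13). The matrices $J_i^{k+1}$ and $J_j^{k+1}$ are independent given $\mathcal F_k$, so Jensen's inequality applies to one argument at a time. With (14), it gives

$$
\mathbb E[\Psi_{ij}^{k+1}\mid\mathcal F_k]-\Psi_{ij}^k\le\frac{\omega_i}{\omega_j}\operatorname{tr}\big((J_j^k)^{-1}\Delta_i^k\big)+\frac{\omega_j}{\omega_i}\operatorname{tr}\big((J_i^k)^{-1}\Delta_j^k\big).
$$

Multiply by $\omega_i\omega_j$, sum over pairs and rounds, and use (9):

$$
\sum_i\omega_i^2F_i(U)\ \ge\ \frac{\lambda^2}{n^2}\sum_{i<j}\omega_i\omega_j\big(\mathbb E\Psi_{ij}^K-\Psi_{ij}^0\big).\tag{15}
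$$

Take all $\omega_i=1$. By (13), (F3) and concavity of $\log\det$,

$$
F(U)\ge\frac{\lambda^2(n-1)}{n^2}\sum_j\mathbb E\log\det(nJ_j^K)\ge-\frac{\lambda^2(n-1)}{n}\,\mathbb E\log\det V.
$$

Inequality (10) now proves (5).

For general weights, use $J_j^K\succeq(\Sigma_j^K)^{-1}\succeq(n^2V)^{-1}$. By (10) and (13),

$$
\mathbb E\Psi_{ij}^K-\Psi_{ij}^0\ge2r\log\frac1\varepsilon-C,
$$

where $C$ depends only on $n$, $r$ and the weights. Dividing (15) by $\underline\nu(U)\log(1/\varepsilon)/n^2$ and letting $\varepsilon\to0$, we find that every achievable $\phi$ satisfies

$$
\sum_i\omega_i^2(1+\phi_i)\ge\Big(\sum_i\omega_i\Big)^2.
$$

The choice $\omega_i=1/(1+\phi_i)$ gives (6). ∎

In this last argument, the Gaussian distribution affects only the constant $C$. The coordinates of the $b_i$, in the basis of Appendix B.2, may instead be independent with any fixed laws of finite variance and finite Fisher information. This includes laws supported in arbitrarily short intervals.

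## C Proofs of Results from Section 4

In Algorithm 1, both $g_i^k$ and $w_i^k$ are deterministic functions of $f_i$ and the past messages. We use a tilde for the quantities computed from the *same messages* and the loss $f_i^\eta$. Thus

$$
\tilde m_i(w)=m_i(w)-\eta U(w-x^*).
$$

Put $D^k:=\tilde m_i(\tilde w_i^k)-m_i(w_i^k)$. We work in coordinates with $H=I$ and $x^0=0$. The chain rule for Gaussian messages gives

$$
2\,\mathrm{KL}(P\|P_i^\eta)=\sum_{k<K}\frac{\gamma_k}{n^2p_iv_{k+1}}\,\mathbb E\|D^k\|^2.\tag{16}
$$

The errors $e_j^k:=\hat g_j^k-g_j^k$ obey

$$
e_j^{k+1}=(1-\gamma_k)e_j^k+\gamma_k\xi_j^k.\tag{17}
$$

### C.1 Proof of Theorem 4.1 and sufficiency in Theorem 3.5

Here $m_j\equiv b_j$, so $g_j^k=b_j$ and $e_j^0=-b_j$. By (17) and induction, the vectors $e_1^k,\dots,e_n^k$ are independent centered Gaussians with

$$
\operatorname{Cov}(e_j^k)=n^2\Big[p_jv_k+\Big(\frac1n-p_j\Big)v_k^2\Big]I.
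$$

Consequently $x^k-x^*=\frac1n\sum_je_j^k$ has covariance $v_kI$, which proves the accuracy claim. Likewise, $w_i^k-x^*=\frac1n\sum_{j\ne i}e_j^k$ has covariance

$$
v_k\Big[1-p_i+\Big(p_i-\frac1n\Big)v_k\Big]I.
$$

We have $D^k=-\eta U(\tilde w_i^k-x^*)$. The recursions are linear and have finitely many steps, so $\tilde w_i^k\to w_i^k$ in $L^2$ as $\eta\to0$. Substituting in (16) and using $\|U\|_{\rm F}^2=\overline\nu(U)$ gives (7).

Now let $U$ be flat and let $\phi$ satisfy (6). Choose shares $p_i\ge1/(1+\phi_i)$. With $\Lambda=\log(1/\varepsilon)$, take $\gamma_k=1/\Lambda$ and $K=\lceil\Lambda^2\rceil$. Then $v_K\le\varepsilon$ and $\sum_k\gamma_kv_k\le1$. Formula (7) gives

$$
\frac{n^2F_i(U)}{\underline\nu(U)\Lambda}\to\frac{1-p_i}{p_i}\le\phi_i.\qquad∎
$$

### C.2 Proof of Theorem 4.3

Fix $\gamma\in(0,\frac12]$ and $\delta\in(0,\frac18]$, to be chosen at the end. Fix a finite $R>0$ with $L_*R\le\delta\mu^{3/2}/2$. Write $q=1-\gamma$ and $\Lambda=\log(1/\varepsilon)$.

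Constants $C$, $c>0$ and $\vartheta<1$ may change from line to line. They depend on the fixed parameters, but not on $\varepsilon$, $U$, $\eta$ or the problem. The symbol $o_k$ denotes a quantity bounded by $C\vartheta^k$.

**The protocol.** During a warm start, the devices add independent noise with density proportional to $\exp(-(z/\sigma)^4)$ to every number they send, where $\sigma=\Lambda^{-1/3}$.

The server runs $T$ steps of gradient descent from the origin with stepsize $1/L$, and calls the result $x^0$. Each device then sends $\nabla^2f_i(x^0)$, one noisy column per round. Let $H_i$ be the Frobenius projection of the received matrix onto the symmetric matrices with spectrum in $[\mu,L]$. The server broadcasts $H$ in $d$ further rounds.

Finally, we run Algorithm 1 with $\gamma_k=\gamma$ for $K=\lceil(\Lambda+C_0)/\gamma\rceil$ rounds, where $C_0$ is a constant chosen below.

Call the start *good* if $\|x^0-x^*\|_H\le R/2$ and

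$$
\big\|H^{-1/2}(\nabla^2f_i(x)-H_i)H^{-1/2}\big\|\le\delta\qquad\text{for all }i\text{ and all }x\text{ with }\|x-x^0\|_H\le R.
$$

Since $\|x^*\|\le G/\mu$, there is a constant $T$ for which the start is good whenever all noise entries are below a sufficiently small constant. A bad start therefore has probability at most $C\exp(-c\Lambda^{4/3})$.

**Leakage of the warm start.** The divergence between one noise variable $\xi$ and its shift by $h$ is

$$
\frac{6h^2\,\mathbb E\xi^2+h^4}{\sigma^4}\le\frac{6h^2}{\sigma^2}+\frac{h^4}{\sigma^4}.
$$

The shifts are entries of $\eta U$ or of $\eta U(x-x^*)$, where $x$ is a warm-start iterate. These iterates have bounded fourth moments, and the number of entries sent is constant. The warm start thus contributes at most $C\Lambda^{2/3}\overline\nu(U)$ to $F_i(U)$.

**Convergence after a good start.** Condition on a good start, and use coordinates with $H=I$ and $x^0=0$. Each map $m_j\circ\pi$ is $\delta$-Lipschitz on $\mathbb R^d$.

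We have $\sqrt q-q-\gamma\delta\ge\gamma/5$. Hence, for a constant $a\ge0$ and nonnegative numbers $z_k$ with $z_0\le C$,

$$
z_{k+1}\le(q+\gamma\delta)z_k+\gamma(a+o_k)q^{k/2}\ \ \text{for all }k\quad\Longrightarrow\quad z_k\le(5a+o_k)q^{k/2}.\tag{18}
$$

This follows by dividing the recursion by $q^{(k+1)/2}$.

Put $y^k=\frac1n\sum_jg_j^k-x^*$ and $E_i^k=\frac1n\sum_{j\ne i}e_j^k$, so that $w_i^k=\pi(x^*+y^k+E_i^k)$. By (17), $E_i^k$ is Gaussian, its mean has norm at most $Cq^k$, and its covariance is at most $(1-p_i)q^kI$. In particular,

$$
\|E_i^k\|_{L^4}\le(2\sqrt d+o_k)q^{k/2}.
$$

Since $\frac1n\sum_jm_j(x^*)=x^*$, we have

$$
y^{k+1}=qy^k+\frac\gamma n\sum_j\big(m_j(w_j^k)-m_j(x^*)\big).
$$

The Lipschitz bound and (18) give $\|y^k\|_{L^4}\le(10\delta\sqrt d+o_k)q^{k/2}$. As $x^k-x^*=y^k+\frac1n\sum_je_j^k$, it follows that $\mathbb E\|x^K-x^*\|^2\le Cq^K$. For a large enough $C_0$, this is at most $\varepsilon/2$ in the original coordinates.

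**Leakage after a good start.** Because $\|x^*\|\le R/2$, we have $\|\pi z-z\|\le2\|z-x^*\|^2/R$ for all $z$. The projection therefore moves the point $x^*+y^k+E_i^k$ by at most $Cq^k$ in $L^2$. With $\tau:=\sqrt{1-p_i}+10\delta\sqrt d$, we obtain

$$
\|U(w_i^k-x^*)\|_{L^2}\le\|U\|_{\rm F}\,(\tau+o_k)q^{k/2}.
$$

Let $a^k=\tilde g_i^k-g_i^k$. Then

$$
a^0=\eta Ux^*,\qquad a^{k+1}=qa^k+\gamma D^k,\qquad\|\tilde w_i^k-w_i^k\|\le\|a^k\|/n.
$$

If $\eta\|U\|\le\delta$, then $\tilde m_i$ is $2\delta$-Lipschitz on the ball. Since $n\ge2$,

$$
\|D^k\|\le\eta\|U(w_i^k-x^*)\|+\delta\|a^k\|.
$$

Apply (18) to $z_k=\|a^k\|_{L^2}/(\eta\|U\|_{\rm F})$ and substitute back:

$$
\|D^k\|_{L^2}\le\eta\|U\|_{\rm F}\big((1+5\delta)\tau+o_k\big)q^{k/2}.
$$

Also $H_*\preceq(1+\delta)I$, so $\|U\|_{\rm F}^2\le(1+\delta)^2\overline\nu(U)$. By (16), the main phase contributes at most

$$
\frac{\overline\nu(U)}{n^2p_i}\left[\frac{(1+\delta)^2(1+5\delta)^2\tau^2}{1-\gamma}\,\Lambda+C\right].\tag{19}
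$$

**Bad starts.** For every start, the maps $m_j\circ\pi$ are $(L/\mu)$-Lipschitz in the normalized coordinates. The same recursions then bound the conditional squared error by $e^{CK}(1+\|x^0\|^2)$, where $x^0$ is written in the original coordinates. For small $\eta$, they bound the conditional divergence by $\eta^2\overline\nu(U)$ times the same quantity.

Since $K=\mathcal O(\Lambda)$, the Cauchy–Schwarz inequality shows that bad starts contribute at most $\exp(C\Lambda-c\Lambda^{4/3})=o(\varepsilon)$ to both the squared error and $F_i(U)/\overline\nu(U)$.

Finally, choose $\gamma$ and $\delta$ so that the coefficient of $\Lambda$ inside the brackets in (19) is at most $(1+\zeta/2)(1-p_i)$ for every $i$. All other contributions are $o(\Lambda)\,\overline\nu(U)$. ∎

### C.3 Noisy gradient descent

On the problems (3), let $L>\mu$ be the extreme eigenvalues of $H_*$, and let $z$ be a unit eigenvector for $L$. Take $U=Lzz^\top$, so that $\overline\nu(U)=\underline\nu(U)=1$.

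Run gradient descent from the origin with stepsize $1/L$ and output the last iterate. In round $k$, each device adds $\mathcal N(0,\sigma_k^2I)$ noise to its gradient, where $\sigma_k>0$ is nonincreasing.

For $k\ge1$, the variable $\langle z,x^k-x^*\rangle$ has variance $\sigma_{k-1}^2/(nL^2)$. Round $k$ therefore contributes $\sigma_{k-1}^2/\sigma_k^2\ge1$ to $F(U)$. Accuracy along an eigenvector for $\mu$ requires $(1-\mu/L)^{2K}\le\varepsilon$. Hence

$$
F(U)\ge K-1\ge\frac12\Big(\frac L\mu-1\Big)\log\frac1\varepsilon-1.
$$

## D Proof of Theorem 5.1

Here $\underline\nu(U)=\lambda_1^2$, so the lower bound follows from (5). For achievability, take $H_*=I$ and $U=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Choose shares $p_i\ge1/(1+\phi_i)$.

**A precision schedule.** The numbers $\beta_l:=\lambda_1/\lambda_l-\frac12$ are distinct and at least $\frac12$, and $\beta_1=\frac12$. Define

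$$
B(t):=\operatorname{diag}(e^{\beta_lt}),\qquad W(t):=\int_{-\infty}^tB(z)\mathbf 1\mathbf 1^\top B(z)\,dz=B(t)\,\Gamma\,B(t),\qquad\Gamma_{lm}:=\frac1{\beta_l+\beta_m}.
$$

Distinct exponentials are linearly independent on every interval. Hence $\Gamma\succ0$, and $W(t+h)-W(t)\succ0$ for $h>0$. Moreover, $W(t)\succeq\lambda_{\min}(\Gamma)e^tI$ for $t\ge0$.

The exponents were chosen so that $\Gamma_{l1}=\lambda_l/\lambda_1$. In other words, $U\mathbf 1$ is $\lambda_1$ times the first column of $\Gamma$. Therefore

$$
(U\mathbf 1)^\top\Gamma^{-1}(U\mathbf 1)=\lambda_1^2\,\Gamma_{11}=\lambda_1^2.\tag{20}
$$

**The protocol.** Fix $h\in(0,1]$. Put $W_k=W(kh)$ for $k\ge0$, and $W_{-1}=0$. Run Algorithm 1 as in Theorem 4.1, with two changes:

- In round $k$, device $i$ uses the noise covariance $n^2p_i(W_k-W_{k-1})^{-1}$.
- In both averaging steps, $\gamma_k$ is replaced by the matrix $W_k^{-1}(W_k-W_{k-1})$.

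The server's estimate of $b_j$ is then the precision-weighted mean of the reports of device $j$. After round $k$, the errors $e_j^{k+1}$ are independent with laws $\mathcal N(0,n^2p_jW_k^{-1})$. Consequently $x^{k+1}-x^*$ has covariance $W_k^{-1}$, and $w_i^{k+1}-x^*$ has covariance $(1-p_i)W_k^{-1}$. The protocol is thus $\varepsilon$-accurate after $(\log\frac1\varepsilon+\mathcal O(1))/h$ rounds.

**Leakage.** Round $0$ contributes a constant independent of $h$ and $\varepsilon$. As in Appendix C.1, round $k+1$ contributes to $F_i(U)$ the amount

$$
\frac{1-p_i}{n^2p_i}\operatorname{tr}\big((W_{k+1}-W_k)\,UW_k^{-1}U\big).
$$

We have $W(t+h)=B(t)W(h)B(t)$, and $B(t)$ commutes with $U$. The trace therefore does not depend on $k$. By (20), it equals

$$
\operatorname{tr}\big((W(h)-\Gamma)\,U\Gamma^{-1}U\big)=h\lambda_1^2+\mathcal O(h^2).
$$

Summing over the rounds gives

$$
F_i(U)\le\frac{\phi_i}{n^2}\big(\lambda_1^2+\mathcal O(h)\big)\log\frac1\varepsilon+\mathcal O(1).
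$$

Letting $h\to0$ together with $\varepsilon$ proves achievability. The statement about total leakage is the case $\phi_i=n-1$. ∎

## E Limitations

- Leakage is defined for infinitesimal perturbations. Our lower bounds rule out privacy guarantees that scale with the perturbation. They do not bound the divergence at one fixed $\eta$, and they do not give a reconstruction algorithm.
- For a prescribed number of rounds, a factor $n/(n-1)$ separates our bounds. For directions $U$ that are neither flat nor covered by Theorem 5.1, we only place the optimal constant between $\underline\nu(U)$ and $\overline\nu(U)$.
- FedNL-ML limits the leakage of curvature. It does not hide the solution or the local gradients at the solution.
- The server is computationally unbounded, and the devices share no secret randomness.
- Theorems 4.3 and 5.1 are asymptotic in $\varepsilon$, and their lower-order terms may be large. The methods send real numbers, and we have not evaluated them numerically.
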